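\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}

\title{Gaussian Majorization of Sparse Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse random projections obey a Bennett-type tail bound, due to Skorski, whose leading constant is the same as for dense projections. This note derives the bound from a single comparison: the moments of the error can only grow when the sparse matrix is replaced by a suitably scaled Gaussian matrix with randomly deleted rows. It then remains to sum a geometric series. The proof is self-contained and needs no decoupling, no combinatorial estimates and no splitting into parameter regimes. It also lowers the constant inside the Bennett function from $25$ to $9$ and removes the constraint linking distortion to sparsity.
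\end{abstract}

\section{Introduction}

\subsection{Contribution}

A random linear map into a space of small dimension nearly preserves the length of any fixed vector~\cite{JL}. The map is faster to apply when its matrix is \emph{sparse}, which has motivated many constructions and analyses~\cite{Ach,DKS,KN,Cohen,CJN}. For the construction of Kane and Nelson~\cite{KN}, Skorski~\cite{Sko} obtained Poisson-type tails with the optimal leading constant.

The aim of this note is a \emph{short proof} of Skorski's theorem. The argument gives the following somewhat stronger statement, whose last sentence is the original result~\cite[Theorem~1]{Sko}.

\begin{theorem}[Poisson Tails of Sparse Projections]\label{thm:main}
Let $A$ be the $m\times n$ matrix of Algorithm~\ref{alg:main}, with $s\geqslant1$ non-zero entries per column. Put $p=s/m$ and
\begin{align}
h(u)\triangleq\frac{(1+u)\log(1+u)-u}{u^2/2}.
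\end{align}
If $p\leqslant\frac12$ and $0<\epsilon\leqslant1$, then for every $x\in\mathbb{R}^n$
\begin{align}\label{eq:tail}
\Prob\left\{\left|\|Ax\|^2-\|x\|^2\right|>\epsilon\|x\|^2\right\}
\leqslant 2\exp\left(-\frac{m\epsilon^2}{4}\,h\left(\frac{9\epsilon}{p}\right)\right).
\end{align}
In particular, if $\delta>0$, $p\leqslant\frac1{30}$, $0<\epsilon\leqslant p\log\frac1{2p}$ and
\begin{align}\label{eq:dim}
m\geqslant\frac{4\log(2/\delta)}{\epsilon^2}\cdot h\left(\frac{25\epsilon}{p}\right)^{-1},
\end{align}
then $(1-\epsilon)\|x\|^2\leqslant\|Ax\|^2\leqslant(1+\epsilon)\|x\|^2$ with probability at least $1-\delta$.
\end{theorem}

\begin{algorithm}[H]
\caption{The Kane--Nelson Sparse Projection}\label{alg:main}
\KwIn{dimensions $n$ and $m$, sparsity $s\leqslant m$.}
\KwOut{an $m\times n$ matrix $A$.}
\ForEach{$i\in\{1,\ldots,n\}$, independently,}{
pick a uniformly random set of $s$ out of the $m$ positions in column $i$\;
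fill these with independent uniform values $\pm1/\sqrt{s}$, and the others with $0$\;
}
\end{algorithm}

\medskip
Thus the fraction of non-zero entries is exactly $p$ in every column, and $p$ in expectation in every row. This is the matrix analyzed in the proof in~\cite{Sko}; the statement and pseudocode there interchange rows and columns.

The idea is as follows. A row contributes to the error only through \emph{pairs} of its entries, and a given pair is present with probability $p^2$. We therefore compare with a matrix in which \emph{whole rows} are present, with probability about $p^2$, and are Gaussian. Since Gaussian moments grow factorially, we may also divide the variance by $1+a$, provided we replace $p$ by $p\e^{a}$. Small $a$ gives the sharp constant and large $a$ gives the Poisson tail, in one and the same calculation.

\subsection{Comparison to Related Works}

The points below explain what is simplified and what is borrowed.

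\begin{enumerate}
\item The closest work is~\cite{Sko}. It passes to independent entries, bounds the moments of a row through two inequalities for multinomial coefficients, sums a double series using Poisson tail estimates, and checks a numerical inequality separately on two ranges. All of this is replaced here by the monomial comparison~\eqref{eq:monomial} and the geometric series~\eqref{eq:row}. We keep from~\cite{Sko} the overall plan of bounding exponential moments, the separate treatment of the second moment, and the idea of bounding higher moments by restoring the diagonal of the quadratic form. The final optimization is Bennett's~\cite{Ben}.

\item Cohen, Jayram and Nelson~\cite{CJN} gave two simple analyses, based on the Hanson--Wright inequality and on decoupling. We need neither tool. Their bounds lack the logarithmic gain for $\epsilon\gg p$, which goes back to Cohen~\cite{Cohen} (see also~\cite{HKLNS}). They also do not reach the leading constant $4$, which is asymptotically optimal~\cite{BGK}.

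\item Comparing the moments of a discrete projection with Gaussian ones is the method of Achlioptas~\cite{Ach}, who treated independent entries of density $1$ and $\frac13$. Expanding the error into monomials, and charging a factor $p$ for each variable, is as in~\cite{KN}. The ingredient that appears to be new is the comparison matrix~\eqref{eq:Y}, in which whole rows are deleted and the variance depends on the Chernoff parameter.

\item Bennett-type bounds for general sparse chaoses in independent variables are given in~\cite{HWZ,DHWZ}. The latter paper also obtains its logarithm by comparison with rescaled variables having factorial moments, namely sums of sparse exponentials. It then applies earlier moment inequalities for chaoses, and its constants are unspecified.
\end{enumerate}

Table~\ref{tab:summary} lists the resulting conditions on the dimension.

\begin{table}[ht]
\centering
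\resizebox{\linewidth}{!}{
\begin{tabular}{cll}
\toprule
Work & Sufficient dimension & Method\\
\midrule
\cite{KN} & $C\max\{L/\epsilon^2,\ L/(p\epsilon)\}$ & Counting graphs\\
\cite{Cohen} & $C\max\{BL/\epsilon^2,\ L/(p\epsilon\log B)\}$, for $B>2$ & Matrix Chernoff bounds\\
\cite{CJN} & $\max\{128L/\epsilon^2,\ 8\sqrt2L/(p\epsilon)\}$ & Decoupling\\
\cite{Sko} & $4L\epsilon^{-2}/h(25\epsilon/p)$, for $p\leqslant\frac1{30}$, $\epsilon\leqslant p\log\frac1{2p}$ & Multinomial and Poisson estimates\\
\midrule
this note & $4L\epsilon^{-2}/h(9\epsilon/p)$, for $p\leqslant\frac12$, $\epsilon\leqslant1$ & Gaussian majorization\\
\bottomrule
\end{tabular}}
\caption{Here $L=\log(2/\delta)$ and $C$ is an absolute constant. The first three rows follow the summary in~\cite{Sko} and assume that $p$ is small.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

A standard Gaussian variable $g$ has vanishing odd moments, and $\E g^{2d}=1\cdot3\cdots(2d-1)\geqslant d!$. By the binomial theorem, for $a\geqslant0$ and integers $d\geqslant1$,
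\begin{align}\label{eq:gauss}
(1+a)^d=\sum_{j=0}^{d}\frac{d!}{(d-j)!}\cdot\frac{a^j}{j!}\leqslant d!\,\e^{a}\leqslant\e^{a}\,\E g^{2d}.
\end{align}

Let $V$ have density $2(1-v)$ on $[0,1]$, so that $\E V=\frac13$. For smooth $\varphi$ with $\varphi(0)=\varphi'(0)=0$, Taylor's formula reads $\varphi(z)=\frac{z^2}{2}\E\varphi''(zV)$. It gives $h(u)=\E\frac1{1+uV}$, so $h$ is positive and decreasing for $u>0$. Together with Jensen's inequality it also gives
\begin{align}\label{eq:jensen}
2(\e^z-1-z)=z^2\,\E\e^{zV}\geqslant z^2\e^{z/3}.
\end{align}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Step 1: Splitting the Error into Rows}

We may assume that $\|x\|=1$. Changing the sign of a column preserves the law of $A$, so we may also assume that all $x_i\geqslant0$. For $w\in\mathbb{R}^n$, and for a matrix $W$ with rows $W_1,\ldots,W_m\in\mathbb{R}^n$, define
\begin{align}
f(w)\triangleq\sum_{i\neq j}x_ix_jw_iw_j,\qquad Q(W)\triangleq\sum_{k=1}^{m}f(W_k).
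\end{align}
These polynomials have non-negative coefficients. Let $X=\sqrt{s}A$. Every column of $X$ has squared norm $s$, and hence
\begin{align}\label{eq:error}
Q(X)=\|Xx\|^2-\sum_i x_i^2\sum_k X_{k,i}^2=s\left(\|Ax\|^2-1\right).
\end{align}

\subsection{Step 2: Gaussian Majorization}

Fix $t>0$ such that $\theta\triangleq p\e^{3t}\leqslant1$. Let $Y$ be the matrix with rows
\begin{align}\label{eq:Y}
Y_k\triangleq\frac{b_k\,G_k}{\sqrt{1+3t}},\qquad b_k\sim\mathsf{Bernoulli}(\theta^2),\quad G_k\sim\mathsf{N}(0,I_n),
\end{align}
where all the $b_k$ and $G_k$ are independent. We claim that
\begin{align}\label{eq:major}
0\leqslant\E\,Q(X)^q\leqslant\E\,Q(Y)^q,\qquad q=1,2,\ldots
\end{align}

It is enough to check this for each monomial $M$ of $Q^q$. If some exponent in $M$ is odd, then $\E M(X)=\E M(Y)=0$ by symmetry. Otherwise, suppose that $M$ involves $v$ distinct entries lying in $r$ distinct rows. Each term of $f$ involves two distinct entries, so $v\geqslant2r$.

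Now $\E M(X)$ is the probability that these $v$ entries of $X$ are all non-zero. Within one column, $\ell$ given entries are non-zero with probability $\prod_{j=0}^{\ell-1}\frac{s-j}{m-j}\leqslant p^\ell$ (the product is zero if $\ell>s$). The columns are independent, so $0\leqslant\E M(X)\leqslant p^v$.

In $\E M(Y)$, each of the $r$ rows contributes a factor $\theta^2$. Each of the $v$ entries contributes a factor of the form $\E g^{2d}/(1+3t)^d$, which is at least $\e^{-3t}$ by~\eqref{eq:gauss}. As $\theta\leqslant1$ and $v\geqslant2r$,
\begin{align}\label{eq:monomial}
\E M(Y)\geqslant\theta^{2r}\e^{-3tv}\geqslant\left(\theta\e^{-3t}\right)^v=p^v\geqslant\E M(X).
\end{align}
This proves~\eqref{eq:major}.

\subsection{Step 3: Moments of a Gaussian Row}

Let $G\sim\mathsf{N}(0,I_n)$. Every monomial in $G$ has non-negative mean, so all moments of $f(G)$ are non-negative. The first two are $\E f(G)=0$ and $\E f(G)^2=2\sum_{i\neq j}x_i^2x_j^2\leqslant2$. Restoring the terms $i=j$ in $f$ only adds monomials with non-negative coefficients to $f^q$. Since $\langle x,G\rangle$ is a standard Gaussian,
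\begin{align}
\E f(G)^q\leqslant\E\langle x,G\rangle^{2q}=1\cdot3\cdots(2q-1)\leqslant3^{q-2}q!,\qquad q\geqslant3.
\end{align}
The last inequality is $15\leqslant18$ for $q=3$, and persists because $2q+1\leqslant3(q+1)$. Thus $\E f(G)^q\leqslant3^{q-2}q!$ for every $q\geqslant2$, and
\begin{align}\label{eq:row}
\sum_{q\geqslant0}\frac{t^q\,\E f(Y_1)^q}{q!}
\leqslant1+\theta^2\sum_{q\geqslant2}3^{q-2}\left(\frac{t}{1+3t}\right)^q
=1+\frac{\theta^2t^2}{1+3t}\leqslant\e^{\theta^2t^2}.
\end{align}

The variable $Q(X)$ is bounded, so we can expand its exponential and apply~\eqref{eq:major} term by term. For either sign,
\begin{align}\label{eq:mgf}
\E\e^{\pm tQ(X)}\leqslant\sum_{q\geqslant0}\frac{t^q\,\E Q(Y)^q}{q!}
=\Bigg(\sum_{q\geqslant0}\frac{t^q\,\E f(Y_1)^q}{q!}\Bigg)^{m}
\leqslant\exp\left(mp^2t^2\e^{6t}\right).
\end{align}
The equality holds because the rows of $Y$ are independent and identically distributed, and all terms of the series are non-negative.

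\subsection{Concluding the Tail Bound}

Choose
\begin{align}
u=\frac{9\epsilon}{p},\qquad z=\log(1+u),\qquad t=\frac{z}{18}.
\end{align}
This $t$ is allowed in Step~2, since $\theta^6=p^6(1+u)=p^5(p+9\epsilon)\leqslant\frac{10}{32}$. We have $s\epsilon t=mp^2uz/162$, and~\eqref{eq:jensen} gives $t^2\e^{6t}=z^2\e^{z/3}/324\leqslant(u-z)/162$. By Markov's inequality and~\eqref{eq:mgf},
\begin{align}
\begin{aligned}
\Prob\{\pm Q(X)\geqslant s\epsilon\}
&\leqslant\exp\left(mp^2t^2\e^{6t}-s\epsilon t\right)\\
&\leqslant\exp\left(-\frac{mp^2}{162}\big((1+u)z-u\big)\right)
=\exp\left(-\frac{m\epsilon^2}{4}\,h(u)\right).
\end{aligned}
\end{align}
Adding the two tails and using~\eqref{eq:error} proves~\eqref{eq:tail}.

Finally, under the hypotheses of the second statement we have $p\leqslant\frac1{30}$ and $\epsilon\leqslant p\log\frac1{2p}\leqslant\frac12$, so~\eqref{eq:tail} applies. Since $h(9\epsilon/p)\geqslant h(25\epsilon/p)>0$, condition~\eqref{eq:dim} makes its right-hand side at most $\delta$. \qed

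\end{document}
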